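# On Sharp Thresholds for Recovering Low CP Rank Tensors from Separable Finite-Alphabet Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense random sensing matrix is much larger than the tensor it compresses. This paper studies the inexpensive alternative in which each measurement contracts the tensor with one random vector per mode, with entries from an alphabet of $q$ letters. We determine the sample complexity under the canonical polyadic (CP) model, including its leading constant, with no assumption on the latent factors. There are two thresholds. For tensors of fixed order $N$, side $I$ and CP rank $1\ll F\ll I$, exact recovery and stable recovery begin at

$$
j\Big(\frac q{q-1}\Big)^{N-j}IF\quad\big(j=\min\{q,N\}\big)\qquad\text{and}\qquad \frac{Nq}{N+q-2}\Big(\frac q{q-1}\Big)^{N-2}IF
$$

measurements, respectively. No nonadaptive separable design over the same alphabet lowers either one. Above the second threshold, a lower restricted isometry holds with a dimension-free constant. The thresholds differ whenever $q,N\ge3$. Between them, the worst-case error vanishes with the noise if the condition number of the factors is bounded, and does not vanish otherwise.

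## 1 Introduction

A linear inverse problem asks for a signal $x$ given measurements $y=\Phi x$. When $\Phi$ has fewer rows than columns, the answer can be unique only if $x$ has structure, such as sparsity [2] or low matrix rank [3]. For multiway data, a standard structure is low CP rank.

Ibrahim, Fu and Li [1] asked how many random measurements recover a tensor of low CP rank whose latent factors need not be sparse or continuously distributed. For dense subgaussian $\Phi$, their bound is the number of model parameters times the logarithm of a condition number of the factors, up to a constant. Covering estimates of Zhang and Kileel [4] later made the condition number unnecessary for such matrices.

However, a single row of a dense $\Phi$ is as large as the uncompressed tensor. Compression schemes for large tensors therefore act on one mode at a time [5, 6], and their coefficients are cheapest to store and apply when they take few values. Two questions arise for these schemes. What does it cost to recover every tensor, as opposed to a generic one? Does the conditioning of the factors matter?

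This work answers both questions with matching upper and lower bounds. For a cubical tensor the findings are as follows.

- Generic tensors are recovered at the parameter count, asymptotically, with any alphabet.
- Arbitrary tensors are recovered at the parameter count exactly when the alphabet has at least $N$ letters. Signs cost an extra factor $2^{N-1}/N$.
- Stable recovery has its own threshold, which is strictly higher when $q,N\ge3$. The gap is caused by ill-conditioned factors.

## 2 Problem Statement and Background

### 2.1 Tensor Preliminaries

Tensors are real and have size $I_1\times\dots\times I_N$, where $N\ge2$ and $I_1\ge\dots\ge I_N\ge2$. Put $s_j=I_1+\dots+I_j$ and $s_0=0$. Norms are Euclidean or Frobenius. A tensor has CP rank at most $F$ if

$$
X=\sum_{f=1}^F A_{(1)}(:,f)\circ\dots\circ A_{(N)}(:,f).
$$

Let $\mathcal R_F$ be the set of such tensors. For $N\ge3$ it need not be closed [7], and we denote its closure by $\overline{\mathcal R}_F$. The condition number that [1] assigns to a decomposition is

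$$
\kappa=\frac{\prod_n\sigma_{\max}(A_{(n)})}{\sigma_{\min}(A_{(1)}\odot\dots\odot A_{(N)})},
$$

where $\odot$ is the Khatri–Rao product.

The *mode-$n$ space* of $X$ is the column space of its mode-$n$ unfolding. We write $X\times_nQ$ for the result of applying the matrix $Q$ in mode $n$. We identify $X$ with the multilinear form $X(u)=\langle X,u^{(1)}\circ\dots\circ u^{(N)}\rangle$.

### 2.2 The Compressed Tensor Recovery Problem

Fix an alphabet $\Omega\subset\mathbb R$ with $q\ge2$ letters whose uniform distribution has mean zero and variance one. Put $p=1/q$. A *separable design* is a map

$$
\mathcal A(X)=\big(X(u_1),\dots,X(u_M)\big),\qquad u_m^{(n)}\in\Omega^{I_n}.
$$

Except in Theorem 3, all entries of all the $u_m^{(n)}$ are independent and uniform on $\Omega$. We observe $y=\mathcal A(X_\natural)$ for a fixed $X_\natural\in\mathcal R_F$ and use the criterion of [1].

> **Recovery Criterion:**
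> $$\text{minimize }\ \|y-\mathcal A(X)\|^2\quad\text{subject to }\ X\in\mathcal R_F.\tag{1}$$

Recovery is *exact* if $X_\natural$ is the only optimal solution. It is *stable* with constant $c$ if

$$
\|\mathcal A(X-X_\natural)\|\ge c\sqrt M\,\|X-X_\natural\|\qquad\text{for all }X\in\mathcal R_F.\tag{2}
$$

This is the lower half of a restricted isometry property. Suppose that (2) holds and $y$ contains additive noise $e$. Then every feasible $X$ that fits $y$ at least as well as $X_\natural$ lies within $2\|e\|/(c\sqrt M)$ of $X_\natural$.

### 2.3 Related Work

#### 2.3.1 Dense Measurements

The bounds in [1, 4] give the order of the sample complexity, up to logarithms. Exact counts are known for generic or Gaussian measurements: see Eldar, Needell and Plan [8] for matrices, Boussé et al. [9] for tensors with generic factors, and Breiding et al. [10] for algebraic models. These arguments do not cover finite alphabets.

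#### 2.3.2 Separable Measurements

The Kronecker schemes of [5, 6] require the compressed tensors to have unique decompositions. Rong, Wang and Xu [11] treat generic structured measurements of matrices, and Forbes and Shpilka [12] construct explicit designs. For fixed $N$, the small-ball method [13] can give (2) with $M=O(Fs_N)$, but it does not identify a threshold.

The closest work is by Meyer, Swartworth and Woodruff [14]. They show that testing whether a single tensor is zero takes exponentially many separable queries in $N$ when the alphabet is fixed. Our lower bounds use their test vectors $e_i-e_{i'}$. Recovery requires in addition a sharp trade-off between how often a tensor is invisible to a measurement and how many free parameters it can have. Establishing that trade-off is the main task of this paper.

## 3 Main Results

Fix $N$, $\Omega$ and $\varepsilon\in(0,1)$. The constants $C,c>0$ in the theorems depend only on these. We work in the regime

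$$
C\le F\le cI_N.\tag{3}
$$

### 3.1 The Two Thresholds

For $2\le j\le N$ define

$$
\pi_j=(1-p)^{N-j},\qquad \bar\pi_j=(1-p)^{N-2}\big(1+(j-2)p\big),
$$

and put $\pi_0=\bar\pi_0=(1-p)^N$. The thresholds are

$$
M_{\rm ex}=F\max_{2\le j\le N}\frac{s_j}{\pi_j},\qquad M_{\rm st}=F\max_{2\le j\le N}\frac{s_j}{\bar\pi_j}.
$$

For cubical tensors the maxima are attained at $j=\min\{q,N\}$ and $j=N$, respectively. This gives the formulas in the abstract.

**Theorem 1 (Exact recovery).** *Assume (3).*

*(a) If $M\ge(1+\varepsilon)M_{\rm ex}$, then each $X_\natural\in\mathcal R_F$ is recovered exactly with probability at least $1-e^{-cM}$.*

*(b) If $M\le(1-\varepsilon)M_{\rm ex}$, then for some $X_\natural\in\mathcal R_F$, problem (1) has infinitely many optimal solutions with probability at least $1-e^{-cFI_1}$.*

*(c) If any $F$ rows of each factor of $X_\natural$ are linearly independent, the conclusion of (a) already holds for $M\ge(1+\varepsilon)Fs_N$.*

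**Theorem 2 (Stable recovery).** *Assume (3).*

*(a) If $M\ge(1+\varepsilon)M_{\rm st}$, then for each $X_\natural\in\mathcal R_F$, inequality (2) holds with probability at least $1-e^{-cM}$.*

*(b) If $M\le(1-\varepsilon)M_{\rm st}$, then some $X_\circ\in\overline{\mathcal R}_F$ shares its measurements with infinitely many members of $\overline{\mathcal R}_F$, with probability at least $1-e^{-cFI_1}$.*

**Theorem 3 (Optimality of the random design).** *Parts (b) of Theorems 1 and 2 hold for every probability distribution on separable designs over $\Omega$, with $\varepsilon/4$ in place of $1-e^{-cFI_1}$.*

Theorem 2(b) rules out every form of uniform stability. To state this, let $\mathcal K_\infty$ be the set of $X\in\mathcal R_F$ with $\|X\|\le1$. Let $\mathcal K_\tau\subset\mathcal K_\infty$ consist of those having a decomposition with at most $F$ terms and $\kappa\le\tau$. Let $\operatorname{err}_\tau(\sigma)$ be the infimum of the numbers $e$ such that every $X_\natural\in\mathcal K_\tau$ satisfies

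$$
\Pr\Big[\,\|X-X_\natural\|\le e\ \text{ for all }X\in\mathcal K_\tau\text{ with }\|\mathcal A(X-X_\natural)\|\le\sigma\Big]\ge\tfrac12 .
$$

**Corollary 1 (The role of conditioning).** *Assume (3).*

*(a) If $M\ge(1+\varepsilon)M_{\rm ex}$, then $\operatorname{err}_\infty(0)=0$, and $\lim_{\sigma\downarrow0}\operatorname{err}_\tau(\sigma)=0$ for every finite $\tau$.*

*(b) If $M\le(1-\varepsilon)M_{\rm st}$, then $\lim_{\sigma\downarrow0}\operatorname{err}_\infty(\sigma)>0$.*

Both parts apply between the thresholds. In that range a conditioning assumption like the one in [1] is sufficient for robustness and cannot simply be dropped.

*Remark 1.* Take $X_\natural=0$ and rank $2F$ in parts (a) of Theorems 1 and 2. Then twice as many measurements give the same conclusions for all $X_\natural\in\mathcal R_F$ simultaneously.

*Remark 2.* Kronecker sketches of size $L\times\dots\times L$ with $L\ge2$, as in [6], are no better than signs in the worst case. For a matrix $Y$ and fixed vectors $c_n$, each sketch provides only $L^2$ independent equations on $Y\circ c_3\circ\dots\circ c_N$. About $L^{N-2}Fs_2$ measurements are therefore necessary. For signs, $M_{\rm ex}=M_{\rm st}=2^{N-2}Fs_2$.

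### 3.2 Proof of the Upper Bounds

Fix $X_\natural$ and let $\mathcal Z=\{X-tX_\natural:\ X\in\mathcal R_F,\ t\in\mathbb R\}$. Let $u$ have the distribution of $u_1$, so that $\mathbb E\,Z(u)^2=\|Z\|^2$.

A *pinning of size $h$* is a tuple $S=(S_1,\dots,S_N)$ of index sets, one per mode, with $|S_n|\le h$. Write $w\in\Omega^S$ for the pinned entries of $u$. Let $E_n$ be the sum of $\mathbb R^{S_n}$ and the mode-$n$ space of $X_\natural$, and let $Q_n$ be the orthogonal projection onto $E_n^\perp$. For $Z\in\mathcal Z$, let $r_n\le F$ be the dimension of the mode-$n$ space of $Z\times_nQ_n$. Define

$$
D(Z,S)=\sum_nr_nI_n .
$$

Up to lower-order terms, this bounds the number of parameters needed to describe $Z$.

The proof rests on four propositions, proved in the appendices. The first says that a tensor can escape only about $D(Z,S)$ of the measurements that ought to detect it.

**Proposition 1.** *For every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $h$ be a positive integer, let $M\ge FI_1$, and assume (3), with all constants allowed to depend on $\gamma$ and $h$. With probability at least $1-e^{-cM}$,*

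$$
\#\{m:|Z(u_m)|>\delta\}\ \ge\ M\Pr[w\in G]-D(Z,S)-\gamma M
$$

*holds simultaneously for all $Z\in\mathcal Z$, pinnings $S$ of size $h$, sets $G\subseteq\Omega^S$ and $\delta\in\{0,1,\frac12,\dots,\frac1h\}$ that satisfy $\Pr[w\in G,\ |Z(u)|\le\delta]\le\eta$.*

The next two propositions give the trade-off between visibility and parameters. In both, $h$ is independent of the dimensions, $F$ and $X_\natural$.

**Proposition 2.** *For every $\eta>0$ there is $h$ such that each nonzero $Z\in\mathcal Z$ admits a pinning $S$ of size $h$, a set $G\subseteq\Omega^S$ and $j\in\{0,2,3,\dots,N\}$ with*

$$
\Pr[w\in G,\ Z(u)=0]\le\eta,\qquad\Pr[w\in G]\ge\pi_j,\qquad D(Z,S)\le Fs_j+hI_1 .
$$

*If $X_\natural$ is as in Theorem 1(c) and $I_N\ge F+h$, one can take $j\in\{0,N\}$.*

**Proposition 3.** *For all $\eta,\lambda>0$ there is $h$ such that each $Z\in\mathcal Z$ with $\|Z\|=1$ admits a pinning $S$ of size $h$, a set $G\subseteq\Omega^S$, numbers $j\in\{0,2,3,\dots,N\}$ and $\delta\in\{1,\frac12,\dots,\frac1h\}$, and a tensor $Z'\in\mathcal Z$ with $Z-Z'\in\mathcal R_{2F}$, $\|Z-Z'\|\le\lambda\delta$ and*

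$$
\Pr[w\in G,\ |Z(u)|\le2\delta]\le\eta,\qquad\Pr[w\in G]\ge\bar\pi_j,\qquad D(Z',S)\le Fs_j+hI_1 .
$$

The last proposition substitutes for an upper isometry bound.

**Proposition 4.** *For every $\gamma\in(0,1)$ there is $K$ such that the following holds with probability at least $1-e^{-M}$ when $M\ge FI_1$. Every $Y\in\mathcal R_{2F}$ satisfies $|Y(u_m)|\le K\|Y\|$ for all but $\gamma M$ indices $m$.*

*Proof of Theorem 1(a) and (c).* Put $\gamma=\varepsilon(1-p)^N/8$. Take $\eta$ from Proposition 1 and then $h$ from Proposition 2. In either part, the assumption on $M$ gives

$$
M\pi_j-Fs_j\ge\frac{\varepsilon}{1+\varepsilon}M\pi_j\ge4\gamma M\tag{4}
$$

for every $j$ that Proposition 2 can return. Also $hI_1\le\gamma M$ once $F\ge h/\gamma$. By Proposition 1, every nonzero $Z\in\mathcal Z$ has at least $2\gamma M$ nonzero measurements. $\square$

*Proof of Theorem 2(a).* Keep $\gamma$ and $\eta$. Take $K$ from Proposition 4, put $\lambda=\min\{1/(2K),\sqrt{\eta/2}\}$, and apply Proposition 3 with parameters $\eta/2$ and $\lambda$. Inequality (4) now holds with $\bar\pi_j$.

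Let $Z\in\mathcal Z$ have norm one. Chebyshev's inequality for $Z-Z'$ gives

$$
\Pr[w\in G,\ |Z'(u)|\le\delta]\le\eta/2+\lambda^2\le\eta .
$$

As before, Proposition 1 gives at least $2\gamma M$ indices with $|Z'(u_m)|>\delta$. By Proposition 4, at most $\gamma M$ indices have $|(Z-Z')(u_m)|>\delta/2$. Hence $\|\mathcal A(Z)\|\ge\sqrt{\gamma M}/(2h)$. Since $\mathcal Z$ is a cone, (2) follows. $\square$

### 3.3 Proof of the Lower Bounds

Put $c_n=e_1-e_2\in\mathbb R^{I_n}$. A measurement *erases* mode $n$ if $\langle c_n,u^{(n)}\rangle=0$. These events are independent and have probability $p$. Let $j$ attain the maximum in the relevant threshold.

*The family for Theorem 1(b).* Take the tensors $Y\circ c_{j+1}\circ\dots\circ c_N$, where $Y$ has order $j$ and each of its $I_n\times F$ factors begins with an identity block. Every free entry of a factor appears as an entry of $Y$. Thus the family has an injective polynomial parametrization by $\mathbb R^d$ with $d=F(s_j-jF)$. Call a measurement *live* if it erases no mode after $j$. This has probability $\pi_j$.

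*The family for Theorem 2(b).* Put $R=F-1$. For matrices $A=[a_f]$ and $B_n=[b_{n,f}]$ with $R$ columns, take

$$
\sum_{f=1}^R\sum_{n=2}^j a_f\circ c_2\circ\dots\circ c_{n-1}\circ b_{n,f}\circ c_{n+1}\circ\dots\circ c_N.\tag{5}
$$

For $j=N=3$ this is Strassen's construction [15]. The tensor (5) lies in $\overline{\mathcal R}_F$, being the limit as $t\to0$ of

$$
\frac1t\Big[\sum_{f=1}^Ra_f\circ(c_2+tb_{2,f})\circ\dots\circ(c_j+tb_{j,f})-\Big(\sum_{f=1}^Ra_f\Big)\circ c_2\circ\dots\circ c_j\Big]\circ c_{j+1}\circ\dots\circ c_N .
$$

Require the first two rows of each $B_n$ to vanish. Require also that the first $R$ rows of $A$, and rows $3,\dots,R+2$ of $B_2$, form identity matrices. The tensor (5) determines each $AB_n^{\mathsf T}$, hence each $B_n$, and hence $A$. The parametrization is therefore injective, with $d\ge(F-1)(s_j-j(F+1))$ parameters. Call a measurement *live* if it erases no mode after $j$ and at most one of the modes $2,\dots,j$. This has probability $\bar\pi_j$.

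*Proof of Theorems 1(b) and 2(b).* In both families $d\ge(1-\varepsilon/2)Fs_j$ by (3), and a measurement that is not live vanishes on the whole family.

Suppose a design has fewer than $d$ live measurements. The polynomial map from parameters to measurements then has Jacobian rank less than $d$. By the constant rank theorem, almost every parameter lies in an infinite fiber. There are finitely many designs, so one parameter works for all such designs.

The number of live measurements is binomial with mean at most $(1-\varepsilon)Fs_j$. Chernoff's inequality finishes the proof. $\square$

*Proof of Theorem 3.* As in [14], replace $c_n$ by $e_i-e_{i'}$ for a uniformly random pair $i\ne i'$, chosen independently in each mode, and relabel the indices accordingly. By Cauchy–Schwarz, any fixed vector in $\Omega^{I_n}$ agrees on this pair with probability at least $p-1/I_n$.

Further erasures cannot make a measurement live. So any fixed measurement is live with probability at most $\pi+N/I_N$, where $\pi$ is $\pi_j$ or $\bar\pi_j$. By Markov's inequality and (3), there are at least $d$ live measurements with probability at most

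$$
\frac{1-\varepsilon}{1-\varepsilon/2}\Big(1+\frac N{\pi I_N}\Big)\le1-\frac\varepsilon4 .
$$

Some fixed choice of pairs satisfies the same bound, and the preceding argument applies to it. $\square$

*Proof of Corollary 1.* (a) The first assertion is Theorem 1(a). For $X\in\mathcal K_\tau$ we have $\prod_n\sigma_{\max}(A_{(n)})\le\tau\|X\|\le\tau$. The factors can thus be rescaled to be uniformly bounded, and the closure of $\mathcal K_\tau$ is a compact subset of $\mathcal R_F$.

Suppose $\operatorname{err}_\tau(\sigma_k)>e>0$ with $\sigma_k\to0$, witnessed by tensors $X_k$. Along a subsequence, the set of failing designs is constant, $X_k$ converges, and a competitor for each failing design converges. The limit of $X_k$ lies in $\mathcal R_F$ and fails to be recovered with probability greater than $1/2$. This contradicts Theorem 1(a).

(b) Take $X_\circ$ from Theorem 2(b), and one distinct competitor for each failing design. Scale these finitely many tensors by a common factor into the open unit ball. Approximating them by members of $\mathcal K_\infty$ makes the measurement discrepancies arbitrarily small, while the distances stay bounded below. $\square$

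## 4 Numerical Illustration

The table evaluates $(M_{\rm ex},M_{\rm st})$ for cubical tensors, in units of $IF$. The entries come from the formulas, not from simulations. In these units the parameter count is asymptotically $N$.

| | $q=2$ | $q=3$ | $q=4$ | $q=8$ |
|---|---|---|---|---|
| $N=3$ | (4, 4) | (3, 3.38) | (3, 3.20) | (3, 3.05) |
| $N=4$ | (8, 8) | (4.50, 5.40) | (4, 4.74) | (4, 4.18) |
| $N=6$ | (32, 32) | (10.13, 13.02) | (7.11, 9.48) | (6, 6.82) |

For sixth-order tensors, passing from one bit to two bits per coefficient divides the cost of stable recovery by more than three.

## 5 Conclusion

Separable finite-alphabet compression has one sharp threshold for exact recovery and another for stable recovery, and independent uniform entries attain both. Removing genericity of the latent factors has an explicit price, and so does removing a bound on their condition number.

The results concern fixed order and ranks satisfying (3). They do not provide an efficient algorithm for (1). The stability constant comes from a compactness argument and is not explicit. Overcomplete ranks, and the sharpness of the factor two in Remark 1, are not settled here.

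## Appendix A. Proof of Proposition 1

We use Warren's bound in the form given in [16]: $n$ real polynomials of degree at most $d$ in $k\le n$ variables have at most $(8edn/k)^k$ sign patterns in $\{-,0,+\}^n$. The double sampling argument with a long second sample follows [17].

Fix $S$, $G$, $\delta$ and the numbers $r_n$. If $Z=X-tX_\natural$ has these ranks, the mode-$n$ space of $X$ lies in the sum of $E_n$ and an $r_n$-dimensional space. Projecting the factors of $X$ onto its mode spaces does not change $X$. We may therefore write

$$
A_{(n)}=[B_n\ \ U_n]\,C_n ,
$$

where $B_n$ is a fixed basis of $E_n$, $U_n$ has size $I_n\times r_n$, and $C_n$ has at most $(2F+h)F$ entries. All such $Z$ thus lie in the image of one polynomial map of degree at most $2N$ in $k$ variables, where by (3)

$$
k\le\sum_nr_nI_n+N(2F+h)F+1\le\sum_nr_nI_n+\gamma M/3 .
$$

We may assume $k\le M$, since otherwise the assertion is trivial.

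Put $\eta=1/T$ for an integer $T$ to be chosen. Consider those events $B_Z=\{w\in G,\ |Z(u)|\le\delta\}$ that have probability at most $\eta$. Let $P$ be the probability that one of them contains at least $b=\lceil k+\gamma M/3\rceil$ of $u_1,\dots,u_M$.

Draw $TM$ further samples. An event selected using the first $M$ samples contains at most $2M$ of the new ones with probability at least $1/2$. So, with probability at least $P/2$, some $B_Z$ contains at least $b$ of the first $M$ samples and at most $3M$ in total.

Apply Warren's bound to the polynomials $Z(u_m)^2-\delta^2$. The events $B_Z$ cut out at most

$$
(64eNTM/k)^k\le T^ke^{64NM}
$$

subsets of the combined sample. Now reorder that sample uniformly at random. A fixed subset of size at most $3M$ has at least $b$ members in the first $M$ positions with probability at most $8^MT^{-b}$. Hence

$$
P\le2\cdot8^Me^{64NM}T^{-\gamma M/3}\le e^{-M}
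$$

for a $T$ that depends only on $N$ and $\gamma$.

By Hoeffding's inequality, at least $M\Pr[w\in G]-\gamma M/3$ samples have their pinned entries in $G$, except with probability $e^{-2\gamma^2M/9}$. Removing the fewer than $k+\gamma M/3$ samples in $B_Z$ gives the claimed count.

Finally, there are at most $C(q,N,h)\,M^{Nh+N}$ choices of $S$, $G$, $\delta$ and $(r_n)$. A union bound completes the proof, since (3) makes $M$ large. $\square$

## Appendix B. Proof of Proposition 2

Fixing some entries of $u$ turns $Z(u)$ into a polynomial $f(v)=\sum_{J\subseteq[N]}Y_J(v)$ in the remaining entries $v$, where $Y_J$ is a multilinear form in the modes of $J$. A *box* of $Y_J$ is a subtensor given by one index set in each mode of $J$. Boxes are *disjoint* if their index sets are disjoint in every mode.

The first lemma is a version for boxes of the polynomial Littlewood–Offord inequalities of [18, 19].

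**Lemma 1.** *For every $\eta>0$ there is $t$ with the following property. Suppose that $J\neq\emptyset$, that $Y_{J'}=0$ for all $J'\supsetneq J$, and that $Y_J$ has $t$ disjoint boxes of norm at least $\beta>0$. Then $\Pr[|f(v)|\le\beta]\le\eta$.*

*Proof.* We first show that if a matrix $B$ has $\ell$ disjoint groups of columns $B_1,\dots,B_\ell$, each of norm at least $\beta$, then for every vector $b$,

$$
\Pr[\|Bv+b\|\le\beta]\le C/\sqrt\ell.\tag{6}
$$

Let $g$ be a standard Gaussian vector. By the Paley–Zygmund inequality, $\|B_a^{\mathsf T}g\|\ge\beta/2$ with probability at least $3/16$ for each $a$. Hence there is an event $H$ of probability at least $c_0>0$ on which this holds for at least $c_0\ell$ indices $a$.

Write $\mathcal Q(\xi,\rho)=\sup_x\Pr[|\xi-x|\le\rho]$. The Kolmogorov–Rogozin inequality [20] states that, for independent $\xi_a$ and $0<\rho\le R$,

$$
\mathcal Q\Big(\sum_a\xi_a,R\Big)\le\frac{CR}{\rho}\Big(\sum_a\big(1-\mathcal Q(\xi_a,\rho)\big)\Big)^{-1/2}.
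$$

Fix $g\in H$, and let $\xi_a$ be the contribution of group $a$ to $\langle g,Bv\rangle$. For each of the $c_0\ell$ indices above, Paley–Zygmund applied to the symmetrization of $\xi_a$ gives $\mathcal Q(\xi_a,\beta/4)\le1-c$. Thus $\Pr_v[|\langle g,Bv+b\rangle|\le L\beta]\le CL/\sqrt\ell$ for $L\ge1$.

On the other hand, fix $v$ with $\|Bv+b\|\le\beta$. For a large constant $L$, the events $g\in H$ and $|\langle g,Bv+b\rangle|\le L\beta$ occur together with probability at least $c_0/2$. Fubini's theorem gives (6).

Now condition on the modes outside $J$ and use induction on $|J|$. The case $|J|=1$ is (6). For $|J|>1$, divide $t=t'\ell$ boxes into $t'$ groups of $\ell$, and expose the variables of one mode $n\in J$. The top form of the remaining polynomial is the contraction of $Y_J$ with $v^{(n)}$ plus a fixed tensor.

Merge the index sets of each group in the modes $J\setminus\{n\}$. By (6), the $t'$ resulting disjoint boxes of the new top form all have norm greater than $\beta$, except with probability $Ct'/\sqrt\ell$. Choose $t'$ by induction for $\eta/2$, and then choose $\ell$ large. $\square$

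The second lemma applies the substitution method for tensor rank [21] in a random order of the modes.

**Lemma 2.** *Let $X\in\mathcal R_F$, and divide the variables of each mode into inner and outer ones. Suppose every monomial of $X$ has at most $j\ge1$ outer variables. Let $r_n$ be the dimension of the span $\mathcal D_n$ of the derivatives of $X$ with respect to the outer variables of mode $n$. Then $\sum_nr_n\le jF$.*

*Proof.* Order the monomials by their number of outer variables, breaking ties in a fixed way. The nonzero elements of $\mathcal D_n$ have exactly $r_n$ distinct leading monomials, each with at most $j-1$ outer variables.

Given an ordering of the modes, call such a monomial *protected* if all its outer variables belong to modes after $n$. In a uniformly random ordering this has probability at least $1/j$. Fix an ordering in which the numbers $r_n'$ of protected monomials satisfy $\sum_nr'_n\ge\sum_nr_n/j$.

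Write $X$ as a sum of $F$ products of linear forms, and process the modes in order. At mode $n$ we will replace its outer variables by linear forms in its inner variables.

The earlier substitutions commute with differentiation in mode $n$. They fix monomials that have no earlier outer variable, and turn every other monomial into a combination of monomials with fewer outer variables. They therefore preserve each protected leading monomial of $\mathcal D_n$. So the outer mode-$n$ derivatives of the current form span at least $r_n'$ dimensions.

It follows that $r'_n$ of the surviving products have mode-$n$ factors with linearly independent outer parts. Choose the substitution at mode $n$ to annihilate these factors. Over all modes this removes $\sum_nr'_n$ distinct products, so $\sum_nr'_n\le F$. $\square$

*Proof of Proposition 2.* Take $t$ from Lemma 1. We build a decision tree that queries entries of $u$, in the manner of [22]. At a node, let $f=\sum_JY_J$ be the remaining polynomial.

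- If $f=0$, the node is a *dead leaf*.
- If $f$ is a nonzero constant, or some $Y_J$ of top degree has $t$ nonzero entries with pairwise disjoint indices, the node is a *live leaf*.
- Otherwise, choose a maximal family of disjoint nonzero entries in each $Y_J$ of top degree, and query all their variables.

In the last case, at most $2^NNt$ variables are queried and the degree drops in every child. Since $\Omega$ is finite, the set $S$ of all variables queried anywhere in the tree has size at most some $h_0=h_0(N,\Omega,\eta)\ge1$. Let $G\subseteq\Omega^S$ consist of the assignments that lead to live leaves. Lemma 1 gives $\Pr[w\in G,\ Z(u)=0]\le\eta$.

Let $Z_J$ be the part of $Z$ whose index is outside $S_n$ for $n\in J$ and inside $S_n$ for $n\notin J$. Let $j$ be the largest $|J|$ with $Z_J\ne0$. For such a $J$, some coefficient of the polynomial left after fixing $w$ is a nonzero multilinear form in $N-j$ modes of $w$. Exposing one mode at a time shows that it is nonzero with probability at least $(1-p)^{N-j}$. Whenever it is nonzero, $w\in G$. Hence $\Pr[w\in G]\ge(1-p)^{N-j}$.

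Suppose $j\ge2$, and write $Z=X-t_0X_\natural$. Use coordinates along $E_n$ as inner variables and coordinates along $E_n^\perp$ as outer variables. Vectors in $E_n^\perp$ annihilate $X_\natural$ and vanish on $S_n$. So no monomial of $X$ has more than $j$ outer variables, and Lemma 2 gives $\sum_nr_n\le jF$. Since each $r_n\le F$, we obtain $D(Z,S)\le Fs_j$.

If $j\le1$, then $Z\times_nQ_n=Z_{\{n\}}\times_nQ_n$, so $r_n\le h_0^{N-1}$. The assertion then holds with $0$ in place of $j$ and $h=Nh_0^{N-1}$.

Finally, suppose that $X_\natural$ is as in Theorem 1(c) and $j<N$. Here we need the assertion only for $Z=X-X_\natural$, and the last sentence of the proposition is to be read for these tensors, which are the ones used in Theorem 1(c). The tensors $X$ and $X_\natural$ agree on the block with no pinned index, and every mode space of that block has dimension $F$. After deleting the coordinates in $S_n$, the mode-$n$ spaces of $X$ and $X_\natural$ therefore coincide. Thus every $r_n$ is zero, and we may again replace $j$ by $0$. $\square$

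## Appendix C. Proof of Proposition 3

Suppose no $h$ works, and choose a counterexample $Z_k$ for each $h=k$. The dimensions, $F$ and $X_\natural$ may depend on $k$. We show that one fixed $h$ works along a subsequence. This is a contradiction, because the conclusion is monotone in $h$. We pass to subsequences finitely many times, and $o(1)$ and $O(1)$ refer to $k\to\infty$.

**Step 1: A decision tree for the sequence.** Take $t$ from Lemma 1 for $\eta/2$. At a node we have polynomials $f_k=\sum_JY_{k,J}$ whose coefficient norms are bounded and may be assumed to converge. If all limits are zero, the node is a dead leaf.

Otherwise, let $d$ be the largest $|J|$ with a positive limit. The terms of degree above $d$ tend to zero in $L^2$, because the monomials are orthonormal. If $d=0$, the node is a live leaf.

If $d\ge1$ and $|J|=d$, let $\beta_{k,J}$ be the least norm of $Y_{k,J}$ obtainable by setting at most $Nt$ variables to zero. Assume that these numbers converge. If they all tend to zero, query the minimizing variables. In every child, all terms of degree at least $d$ are then $o(1)$.

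If some $\beta_{k,J}$ has a positive limit, the node is a live leaf. In this case, color the variables independently and uniformly with $t$ colors, and let $Y^a$ be the box of $Y_{k,J}$ of color $a$. Summing over $t$-tuples of disjoint entries, one entry at a time, gives

$$
\mathbb E\prod_{a=1}^t\|Y^a\|^2\ge t^{-dt}\beta_{k,J}^{2t}.
$$

Each factor is bounded above. Some coloring therefore gives $t$ disjoint boxes whose norms are bounded below independently of $k$. Lemma 1 applies to the part of $f_k$ of degree at most $d$.

The tree is finite. After relabeling indices and passing to a subsequence, it is the same for all $k$. Let $S$ contain all queried variables and at least two indices of each mode. Let $G$ consist of the assignments that lead to live leaves. For some fixed $\delta$, the reciprocal of an integer, and all large $k$,

$$
\Pr[w\in G,\ |Z_k(u)|\le2\delta]\le\eta .
$$

Define the parts $Z_{k,J}$ as in Appendix B. Unfold $Z_{k,J}$ with rows indexed by $\prod_{n\notin J}S_n$. The Gram matrices of the rows have fixed size, so we may assume that they converge. Let $\mathcal C_J$ be the range of the limit, viewed as a space of multilinear forms in the pinned variables of the modes outside $J$. We record three facts.

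- If some form in some $\mathcal C_J$ is nonzero at $w$, then $w\in G$.
- If $\mathcal C_J=0$, then $\|Z_{k,J}\|=o(1)$. In particular, some $\mathcal C_J$ is nonzero.
- If $\mathcal C_J$ is spanned by one form $P_J$, then $Z_{k,J}=P_J\otimes W_{k,J}+o(1)$, where $W_{k,J}$ is a tensor in the modes of $J$.

Join two modes by an edge if both belong to some $J$ with $\mathcal C_J\ne0$. A *cluster* is a connected component with at least two modes. It is *rich* if it contains some $J$ with $|J|\ge2$ and $\dim\mathcal C_J\ge2$, and *poor* otherwise. Select all rich clusters and, if there is a poor cluster, one largest poor cluster. Let $j$ be the total number of modes in the selected clusters.

**Step 2: Reduction to monomials.** Fix a monomial order. Let $\mathcal M_J$ be the set of leading monomials of $\mathcal C_J$, so that $|\mathcal M_J|=\dim\mathcal C_J$. The footprint bound [23] states that the number of common zeros in $\Omega^S$ of a set of polynomials is at most the number of monomials with all exponents below $q$ that are divisible by none of their leading monomials.

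Declare each variable *present* independently with probability $1-p$, which is the probability that a uniform exponent in $\{0,\dots,q-1\}$ is positive. Our monomials are squarefree, so

$$
\Pr[w\in G]\ge\Pr\Big[\text{some monomial in }\bigcup_J\mathcal M_J\text{ has all its variables present}\Big].\tag{7}
$$

We simplify the right side by shifting [24]. Name the pinned variables of mode $n$ as $x_{n,1},x_{n,2},\dots$. For $a<b$, replace $x_{n,b}$ by $x_{n,a}$ in each monomial of each $\mathcal M_J$, unless the result already lies in that $\mathcal M_J$.

This does not increase the right side of (7). To see it, condition on all other variables, and suppose that the event does not already hold. Call one of the two variables *useful* if its presence would complete a monomial. After the shift, $x_{n,a}$ is useful only if one of the two was useful before, and $x_{n,b}$ only if both were. So the number of useful variables does not increase.

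Shift until nothing changes. Each nonempty $\mathcal M_J$ then contains $\prod_{n\notin J}x_{n,1}$. If $|\mathcal M_J|\ge2$, it also contains this product with $x_{n',1}$ replaced by $x_{n',2}$, for some $n'\notin J$.

**Step 3: The bound $\Pr[w\in G]\ge\bar\pi_j$.** Let $\mathcal E$ be the set of modes $n$ for which $x_{n,1}$ is absent, and put $\theta=p/(1-p)$. A given value of $\mathcal E$ has probability $(1-p)^N\theta^{|\mathcal E|}$. We count in units of $(1-p)^N$.

The shifted event holds whenever $\mathcal E\subseteq J$ for some $J$ with $\mathcal C_J\neq0$. The empty set contributes $1$, which settles the case $j=0$. The single modes in selected clusters contribute $j\theta$. The edges of a spanning tree of a selected cluster $V$ contribute $(|V|-1)\theta^2$.

Each rich cluster $V$ contributes a further $\theta^2$. Choose $J\subseteq V$ that makes it rich, the mode $n'\notin J$ from Step 2, and distinct $a,b\in J$. Take the spanning tree of $V$ to contain the edge $\{a,b\}$. If $\mathcal E$ is $\{a,n'\}$, $\{b,n'\}$ or $\{a,b,n'\}$, the event holds as soon as $x_{n',2}$ is present.

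Assign to $V$ the triple and one of the two pairs. This can be done, one cluster after another, without counting any set twice:

- The triple has at least two modes in $V$, so no other cluster claims it.
- If $n'\in V$, at least one of the two pairs is not a tree edge, and no other cluster claims it.
- If $n'\notin V$, neither pair is a tree edge. Only the cluster containing $n'$ can have claimed either, and it claims just one pair.

The additional contribution is $(1-p)(\theta^2+\theta^3)=\theta^2$. At most one selected cluster is poor. Therefore, for $j\ge2$,

$$
\Pr[w\in G]\ge(1-p)^N\big(1+j\theta+(j-1)\theta^2\big)=\bar\pi_j .
$$

**Step 4: Counting parameters.** Write $\Pi_U$ for the orthogonal projection onto $U$. Let $\rho_n$ be the least dimension of a subspace $U_n\subseteq E_n^\perp$ with

$$
\|Z_k\times_n(Q_n-\Pi_{U_n})\|\le\lambda\delta/N.\tag{8}
$$

Always $\rho_n\le F$. If $n$ lies in no cluster, then $Z_k\times_nQ_n=Z_{k,\{n\}}\times_nQ_n+o(1)$. The mode-$n$ unfolding of $Z_{k,\{n\}}$ has $O(1)$ nonzero columns, so $\rho_n=O(1)$.

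Let $T$ contain one mode from each poor cluster. We claim that

$$
\sum_{n\in T}\rho_n\le F+O(1).\tag{9}
$$

For $n\in T$, let $\mathcal J_n$ consist of the sets $J\ni n$ with $|J|\ge2$ and $\mathcal C_J\ne0$. Each such $J$ lies in the cluster of $n$, and $\mathcal C_J$ is spanned by one form $P_J$. Choose fixed generic vectors $z_n\in\mathbb R^{S_n}$ for $n\in T$. Then for $J\in\mathcal J_n$, the contraction $\tilde P_J$ of $P_J$ with the $z_{n'}$, $n'\in T\setminus\{n\}$, is nonzero.

For each $n\in T$, apply $Q_n$ to mode $n$ of $Z_k$ and contract the other modes of $T$ with their vectors $z_{n'}$. Unfold the result along mode $n$, with columns indexed by the modes outside $T$. Stack these matrices vertically, and delete the columns whose indices are all pinned.

This linear operation annihilates $X_\natural$ and takes rank-one tensors to matrices of rank at most one. The resulting matrix therefore has rank at most $F$.

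Up to $o(1)$, its $n$th block of rows consists of the unfoldings of

$$
\tilde P_J\otimes(W_{k,J}\times_nQ_n),\qquad J\in\mathcal J_n .
$$

The term for $J$ occupies the columns whose unpinned modes are exactly $J\setminus\{n\}$, a nonempty subset of the cluster of $n$. Different terms thus occupy disjoint columns, and the matrix is block diagonal up to $o(1)$.

A best rank-$F$ approximation of a block diagonal matrix can be taken block diagonal. Moreover, the norms of the $\tilde P_J$ are fixed and positive. Hence there are subspaces $U_n'\subseteq E_n^\perp$, of total dimension at most $F$, with

$$
\|W_{k,J}\times_n(Q_n-\Pi_{U'_n})\|=o(1)\qquad(n\in T,\ J\in\mathcal J_n).
$$

Enlarge $U_n'$ by the mode-$n$ space of $Z_{k,\{n\}}\times_nQ_n$, which has dimension $O(1)$. The enlarged space satisfies (8) for large $k$. This proves (9).

Apply (9) with $T$ containing a mode of largest $\rho_n$ from each poor cluster. All poor clusters together then contribute to $\sum_n\rho_n$ at most $F+O(1)$ times the size of the largest one. Each mode of a rich cluster contributes at most $F$. Thus $\sum_n\rho_n\le jF+O(1)$, and since $\rho_n\le F$,

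$$
\sum_n\rho_nI_n\le Fs_j+O(I_1).
$$

Finally, obtain $Z_k'$ by projecting each mode $n$ of $Z_k$ onto $E_n+U_n$, with $U_n$ as in (8). These projections fix $X_\natural$ and do not increase CP rank. So $Z_k'\in\mathcal Z$ and $Z_k-Z_k'\in\mathcal R_{2F}$. By (8), $\|Z_k-Z_k'\|\le\lambda\delta$, and $D(Z_k',S)\le\sum_n\rho_nI_n$. All assertions hold with one fixed $h$ for large $k$, which is the desired contradiction. $\square$

## Appendix D. Proof of Proposition 4

We first bound covering numbers by Dudley's argument [25]. Take $P\ge2$ unit tensors in $\mathcal R_{2F}$ at mutual distance at least $\alpha\in(0,1)$. A Gaussian hyperplane through the origin separates any two of them with probability at least $\alpha/4$. Some $n\le C\alpha^{-1}\log P$ hyperplanes therefore separate all pairs.

The tensors are polynomials of degree $N$ in $k=2Fs_N\le2NM$ parameters. Either $n<k$ and $P\le2^k$, or Warren's bound gives $P\le(8eNn/k)^k$. In both cases $\log P\le CM\log(2/\alpha)$. Thus, for each $\ell\ge1$, the unit tensors in $\mathcal R_{2F}$ have a $2^{-\ell}$-net $\mathcal N_\ell$ of size at most $e^{C\ell M}$. Put $\mathcal N_0=\{0\}$.

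Khintchine's and Minkowski's inequalities, applied in each mode, give $(\mathbb E|\Delta(u)|^r)^{1/r}\le(C\sqrt r)^N\|\Delta\|$ for every tensor $\Delta$ and $r\ge2$. Hence, for large $L$,

$$
\Pr\big[|\Delta(u)|>(L\ell^4)^{N/2}\|\Delta\|\big]\le e^{-cL\ell^4}.
$$

The probability that this happens for at least $\gamma M/(2\ell^2)$ of the samples is at most $2^Me^{-cL\gamma\ell^2M/2}$. Choose $L$ large in terms of $\gamma$. A union bound then excludes this for all $\ell\ge1$ and all $\Delta\in\mathcal N_\ell-\mathcal N_{\ell-1}$, except with probability $e^{-M}$.

Every unit $Y\in\mathcal R_{2F}$ is a sum $\sum_{\ell\ge1}\Delta_\ell$ of such differences, with $\|\Delta_\ell\|\le3\cdot2^{-\ell}$. At most $\sum_\ell\gamma M/(2\ell^2)\le\gamma M$ samples are exceptional for some $\Delta_\ell$. For all other samples,

$$
|Y(u_m)|\le3\sum_{\ell\ge1}2^{-\ell}(L\ell^4)^{N/2}=:K.\qquad\square
$$
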